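# Stabilization with Multiple Controllers over Packet-Dropping Networks via Hierarchical Mass Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Many cyber-physical systems are sensed at one location and driven by several controllers that can be reached only over lossy links. When arbitrary processing is allowed at both ends of each link, the loss rates compatible with mean-square stability are known for a single controller, even with several sensors or a multi-hop network. The case of multiple controllers has remained open. In this paper, we settle it for hierarchical networks, in which a server reaches each controller, or each sub-network of controllers, over its own erasure link.

We give a closed-form necessary and sufficient condition. It covers every detectable linear plant and all nonlinear strategies, whether acknowledgments are immediate, delayed or absent. Both directions treat the required correction as conserved mass that ages with the plant. On arbitrary networks with symmetric links, we determine the threshold up to a factor equal to the number of agents. In particular, the max-cut condition for one controller does not extend to several.

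## 1. Introduction

Power grids, flexible structures and robot teams are steered by many devices at once. These devices often depend on a remote sensor and on wireless links that lose packets. A basic question is how much loss an unstable plant can tolerate when the sensor and the controllers may process data in any way they like.

For one controller the answer is known. A link with loss probability $p$ suffices exactly when $p|\lambda|^2<1$ for every eigenvalue $\lambda$ of the plant [2, 3]. Over a network, $p$ is replaced by the largest probability that all links of a cut fail together [5]. Exact conditions also exist for multiple sensors [4]. In reviewing this theory, Gupta and Murray [6] set aside the multiple-controller case as difficult, because inputs then also serve to communicate. To our knowledge, no exact condition has been found since.

The obstacle is duplication. A measurement that arrives twice does no harm, but a correction that is applied twice is as bad as none. A controller that receives a packet does not know who else received one.

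Our scheme resembles the hierarchical tracking algorithm of McLaughlin, Ding, Erdogmus and Su [1]. There, a server redistributes mass among one designated agent per sub-network, and undelivered mass waits in virtual nodes. The state matrix is applied to every running sum, so the total mass follows the state dynamics regardless of packet losses. This suggests an analogous view of control. The mass is now the part of the state that must be cancelled, and the task is to hand it to the controllers faster than it grows.

**Contributions.** We prove three results.

- We give a hierarchical mass-delivery algorithm and bound its mean-square error (Theorem 1).
- We characterize stabilizability over hierarchical networks, including all boundary cases (Theorem 2). For a scalar plant with gain $\lambda$ and $M$ controllers, the condition is
$$|\lambda|^2<1+\sum_{i=1}^M\Big(\frac1{p_i}-1\Big),$$
whereas the cut bound is $|\lambda|^2<\prod_i1/p_i$.
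- On any network with symmetric links, we show that $n$ agents can exceed the threshold of the best single one by at most a factor of $n$ (Theorem 3).

## 2. Related Work

### 2.1 Control over erasure links

The works [2–5] allow general encoders and decoders, but one device applies all inputs. A second line lets each actuator apply the value it receives, so that losses act as multiplicative noise [7–11]. With several channels this leads to Riccati-type conditions [9]. For linear time-invariant output feedback, the admissible loss region is known under restrictions on the relative degree and zeros of the plant [10]. These results do not limit what controllers with memory can do. Buffered actuators are studied in [12, 13], for particular classes of controllers.

### 2.2 Mass-preserving algorithms

Push-sum [14] computes averages by splitting mass. Hadjicostis, Vaidya and Domínguez-García [15] made it tolerate unannounced losses using running sums and virtual nodes. We take the sub-networks with designated agents from [1], which also ages stored mass and studies estimation with $\|A\|\le1$.

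### 2.3 Comparison with Previous Work

The closest results are [3] and [5]. In our setting they give a sufficient condition, by assigning each mode to controllers that could handle it alone. They also give a necessary condition, by merging all controllers into one. The two thresholds can differ by a factor exponential in $M$. Theorem 2 closes this gap.

We borrow three further tools. Lemma 1 is a variant of the scaling theorems of Barthe [16], Forster [17] and Bennett et al. [18], and we include a proof. Signalling receptions through the plant appears in [19], among other places. The cancellation of chains in Appendix B.3 is familiar from the theory of Möbius functions [20].

## 3. Problem Formulation

### 3.1 System Model

There are $n$ controllers, called agents, divided into sub-networks $\mathcal V_1,\dots,\mathcal V_M$. A server holds the sensor and has one link to a designated agent of each sub-network. Agents have no sensors, and they exchange messages only within their own sub-network. A sub-network may consist of a single agent.

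In each round, the server reads the sensor and sends one packet on each link. The agents then exchange messages and apply their inputs. Packets are finite-dimensional real vectors. Every message and input may be any measurable, time-varying function of the local history and of an independent public random seed.

### 3.2 Threat Model

Let $\gamma_i[t]=1$ if the packet sent on link $i$ in round $t$ arrives, and $\gamma_i[t]=0$ otherwise. These bits are independent, with loss probability $p_i\in(0,1)$. Put $q_i=1-p_i$ and $s_i=q_i/p_i$.

The server is told $\gamma_i[t]$ at the start of round $t+\tau_i$, where $\tau_i\in\{1,2,\dots,\infty\}$. The value $\tau_i=\infty$ means that there are no acknowledgments. Links inside a sub-network may also drop packets without notice.

**Assumption 1.** The states of the internal links are independent across rounds and of all other randomness. There are constants $K$ and $\vartheta$, with $\vartheta>|\lambda|^2$ for every eigenvalue $\lambda$ of the plant, such that a message flooded by a designated agent misses some agent of its sub-network for $k$ rounds with probability at most $K\vartheta^{-k}$.

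This holds for single agents. It also holds in a strongly connected sub-network under any fixed loss pattern with bounded outages, as in [1].

### 3.3 State Dynamics and Observation Model

The plant is
$$x[t+1]=Ax[t]+\sum_{i=1}^MB_iu_i[t]+w[t],\qquad y[t]=Cx[t]+\xi[t],$$
where $x[t]\in\mathbb R^d$, and $B_i$ collects the input matrices $B^a$ of the agents $a\in\mathcal V_i$. The system is *stabilizable* if some strategy achieves $\sup_t\mathbb E\|x[t]\|^2<\infty$.

**Assumption 2.** The pair $(A,C)$ is detectable. The initial state, the noises and the bits $\gamma_i[t]$ are mutually independent and have finite second moments. Each noise sequence is identically distributed, and $w[t]$ has mean zero and positive definite covariance.

Let $\delta_i=\min\{k\ge1:CA^{k-1}B_i\ne0\}$ be the number of rounds that sub-network $i$ needs to affect the sensor. If $\delta_i=\infty$, it affects neither $y$ nor, by detectability, any unstable mode, so we delete it. The *feedback lag* of link $i$ is
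$$r_i=\min\{\tau_i,\delta_i\}.$$

**Assumption 3.** If $\delta_i<\tau_i$, then the designated agent $a$ of $\mathcal V_i$ satisfies $CA^{\delta_i-1}B^a\neq0$.

This only says which agent to designate. It is automatic for single agents.

## 4. Hierarchical Mass Delivery over Packet-Dropping Links

We first study a static task. The server holds a vector $z$ in a finite-dimensional complex inner product space. Designated agent $i$ can absorb only vectors in a subspace $\mathcal L_i$, whose orthogonal projection is $\Pi_i$. The absorbed amounts should add up to $z$.

In this section, the server learns $\gamma_i[t]$ in round $t+r_i$, and each packet carries $z$ and all bits the server knows. Order the packets by
$$(i,t)\prec(j,t')\iff t+r_i\le t'\quad\text{or}\quad(i=j\text{ and }t<t').\tag{1}$$
The recipient of packet $f$ then knows $\gamma_e$ for every $e\prec f$.

The relation is transitive. Suppose $(i,t)\prec(j,t')\prec(l,t'')$. If $t+r_i\le t'$, we are done. Otherwise $j=i$, and either $l=i$ or $t''\ge t'+r_i$.

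For $\theta\ge1$, define the *share* of link $i$ as
$$\bar c_i(\theta)=\frac{q_i}{\max\{0,\ q_i+\theta^{\,r_i-1}(p_i\theta-1)\}}\in(0,\infty].\tag{2}$$
For $\theta>1$, put $\zeta=1/\theta$, $G_i=\sum_{k=1}^{r_i-1}\zeta^k$ and $H_i=\sum_{k\ge r_i}\zeta^k$. Summing these series gives
$$\bar c_i(\theta)=\frac{H_i}{\max\{0,\ 1/s_i-G_i\}}.\tag{3}$$

Given weights $c_i>0$ with $\Sigma=\sum_ic_i\Pi_i\succeq I$, set $S_i=c_i\Pi_i\Sigma^{-1}$ and $\alpha_i=(G_i+H_i/c_i)^{-1}$.

> **Algorithm 1: Hierarchical Mass Delivery**
>
> *Initialization:* $b_i[1]=S_iz$, $\rho_i[0]=0$, and $\epsilon_i[t]=0$ for $t\le0$.
>
> For $t\ge1$, execute each line for all $i$:
>
> 1. $\ell_i[t]=(1-\zeta)b_i[t]+\alpha_i\sum_{k=1}^{r_i-1}\zeta^k\epsilon_i[t-k]$
> 2. $\rho_i[t]=\rho_i[t-1]+\gamma_i[t]\,\ell_i[t]/q_i$
> 3. $\epsilon_i[t]=(1-\gamma_i[t]/q_i)\,\ell_i[t]$
> 4. $b_i[t+1]=\zeta b_i[t]+S_i\sum_j(1-\alpha_jG_j)\,\epsilon_j[t+1-r_j]$

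Here $b_i$ is the mass that the server reserves for link $i$, and $\ell_i$ is the load of the current packet. The running sum $\rho_i$ records what the agent has absorbed. On reception, the agent absorbs $1/q_i$ times the load, so the leftover $\epsilon_i$ has mean zero.

The leftover waits in a virtual node. Part of it is retried on the same link. The rest returns to the server after $r_i$ rounds and is split again.

By induction, $\ell_i[t]$ lies in $\mathcal L_i$ and depends only on $z$ and the bits $\gamma_e$ with $e\prec(i,t)$. Hence the agent can evaluate line 2 whenever a packet arrives.

**Theorem 1.** *Suppose that $\theta>1$, $0<c_i<\bar c_i(\theta)$ and $\sum_ic_i\Pi_i\succeq I$. Then there is a constant $K$ such that, for all $T\ge t\ge0$,*
$$\mathbb E\Big\|z-\sum_i\rho_i[t]\Big\|^2\le K\theta^{-t}\|z\|^2,\qquad \mathbb E\|\rho_i[T]-\rho_i[t]\|^2\le K\theta^{-t}\|z\|^2.$$

## 5. Stabilization over Hierarchical Networks

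Let $\mathcal R_i\subseteq\mathbb C^d$ be the reachable subspace of $(A,B_i)$. Let $U_\lambda$ be the spectral projector onto the generalized eigenspace $\mathcal X_\lambda$. Since $U_\lambda$ is a polynomial in $A$, we have $U_\lambda\mathcal R_i=\mathcal R_i\cap\mathcal X_\lambda$.

The controller works in frames of $N=T+2d$ rounds.

> **Algorithm 2: One Frame of Collaborative Control**
>
> 1. *Listen ($d$ rounds).* All inputs are zero. The server forms the minimum-norm least-squares estimate $\hat x$ of the state at the start of the frame.
> 2. *Deliver ($T$ rounds).* For each $|\lambda|\ge1$, run Algorithm 1 with $z=U_\lambda\hat x$ and $\mathcal L_i=U_\lambda\mathcal R_i$. Each sub-network floods its newest running sums. If $\delta_i<\tau_i$, the designated agent marks each reception with an input pulse.
> 3. *Act ($d$ rounds).* Each agent multiplies the newest running sums it holds by $A^N$ and cancels its part of the result.

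As in [1], all mass ages under $A$ wherever it is stored. We record it at its start-of-frame value and apply the aging once, in step 3. Aged mass can still be cancelled because $\mathcal R_i$ is $A$-invariant.

**Theorem 2.** *Suppose that Assumptions 1–3 hold. The system is stabilizable if and only if, for every eigenvalue $|\lambda|\ge1$ and every nonzero complex matrix $W$ of full row rank with $WA=\lambda W$,*
$$\sum_{i=1}^M\bar c_i(|\lambda|^2)\,\operatorname{rank}(WB_i)>\operatorname{rank}W,\tag{4}$$
*where $\infty\cdot0=0$. If (4) fails, then $\mathbb E\|x[t]\|^2$ grows at least linearly under every strategy.*

**Remark 1.** If $\lambda$ has geometric multiplicity one, (4) says that the shares of the sub-networks able to move that mode sum to more than one. We have $\bar c_i(\theta)>1$ exactly when $p_i\theta<1$. So for $M=1$ we recover the known condition [2, 3], whatever the lag.

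**Remark 2.** For $M\ge2$ the lag matters. If $p_i|\lambda|^2>1$, the share of link $i$ decays exponentially in $r_i$. Acknowledgments help only when they arrive before the plant itself can report a reception. Unlike in [10], the finite zeros of the plant play no role.

## 6. Stabilization over General Networks

Now connect the server and the $n$ agents by any connected graph. Each edge carries one link in each direction. Links fail independently of each other and over time, with $p_{uv}=p_{vu}\in(0,1)$. A message travels one hop per round. For a set $\mathcal T$ of agents and an agent $a$, define
$$\theta(\mathcal T)=\prod_{e\text{ entering }\mathcal T}\frac1{p_e},\qquad\theta_a=\min_{\mathcal T\ni a}\theta(\mathcal T).$$
Thus $\theta_a$ is the threshold of [5] for agent $a$ acting alone. For a left eigenvector $v$ of $A$, let $\mathcal K(v)=\{a:vB^a\ne0\}$.

**Theorem 3.** *Suppose that Assumption 2 holds. Let $v$ range over the left eigenvectors whose eigenvalue satisfies $|\lambda|\ge1$.*

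1. *If every $v$ has some $a\in\mathcal K(v)$ with $|\lambda|^2<\theta_a$, then the system is stabilizable without acknowledgments.*
2. *If the system is stabilizable, even with acknowledgments, then every $v$ satisfies $|\lambda|^2<1+\sum_{a\in\mathcal K(v)}(\theta_a-1)$.*

**Remark 3.** Take a scalar plant and a common loss probability $p$. The threshold for $|\lambda|^2$ lies between $p^{-k}$ and $np^{-k}$, where $k$ is the largest number of edge-disjoint paths from the server to a single agent with $B^a\ne0$. Paths that end at different controllers do not add to the exponent.

## 7. Numerical Results

Suppose that $M$ controllers with common parameters $p$ and $r$ can each move a simple mode. With $\theta=|\lambda|^2$, condition (4) becomes
$$\theta^{r-1}(p\theta-1)<(M-1)(1-p).$$
The table gives the critical $\theta$ for $p=0.1$, computed from this formula.

| $M$ | $r=1$ | $r=2$ | $r=3$ | cut bound |
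|---|---|---|---|---|
| 1 | 10 | 10 | 10 | 10 |
| 2 | 19 | 10.83 | 10.09 | $10^2$ |
| 3 | 28 | 11.56 | 10.17 | $10^3$ |
| 5 | 46 | 12.81 | 10.34 | $10^5$ |

At this loss rate, one extra round of lag removes most of the benefit of redundant controllers.

## 8. Conclusion

We determined exactly when multiple controllers can stabilize a linear plant over a hierarchical packet-dropping network. Each link can carry a definite share of each unstable mode, and stability is possible precisely when the shares cover every such mode. Our model uses real-valued packets and independent losses, and we did not optimize the steady-state variance. On general topologies, the factor $n$ in Theorem 3 remains to be closed.

## Appendix A. Mass Delivery: Proof of Theorem 1

Throughout the appendices, $K$ denotes a constant that does not depend on time and may change from line to line.

**Conservation.** The splitting maps satisfy $\sum_iS_i=I$ and
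$$\sum_i\frac{\|S_iv\|^2}{c_i}=\langle v,\Sigma^{-1}v\rangle\le\|v\|^2.\tag{5}$$
Put $\nu_{i,k}=1-\alpha_i\sum_{l=1}^k\zeta^l$. Then
$$z=\sum_i\Big(\rho_i[t]+b_i[t+1]+\sum_{k=0}^{r_i-2}\nu_{i,k}\,\epsilon_i[t-k]\Big).\tag{6}$$
Indeed, (6) holds at $t=0$. By lines 1–4, its right side changes from $t-1$ to $t$ by
$$\sum_i\sum_{k=1}^{r_i-1}(\alpha_i\zeta^k+\nu_{i,k}-\nu_{i,k-1})\,\epsilon_i[t-k]=0.$$

**Unrolling.** We have $1-\alpha_iG_i=\alpha_iH_i/c_i$ and $(1-\zeta)H_i=\zeta^{r_i}$. Lines 1 and 4 therefore give
$$\ell_j[t]=(1-\zeta)\zeta^{t-1}S_jz+\sum_i\sum_{k\ge1}\Lambda_{ji}(k)\,\epsilon_i[t-k],\tag{7}$$
where
$$\Lambda_{ji}(k)=\begin{cases}\alpha_i\zeta^k\,\mathbf 1\{i=j\}\,I,&k<r_i,\\(\alpha_i/c_i)\,\zeta^kS_j,&k\ge r_i.\end{cases}$$
By (5),
$$\sum_{k\ge1}\theta^k\sum_j\frac{\|\Lambda_{ji}(k)v\|^2}{c_j}\le\frac{\alpha_i^2}{c_i}\Big(G_i+\frac{H_i}{c_i}\Big)\|v\|^2=\frac{\alpha_i}{c_i}\|v\|^2.\tag{8}$$

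**Second moments.** The loads of round $t$ depend only on bits from earlier rounds. The factors $1-\gamma_i[t]/q_i$ are independent, with mean zero and variance $1/s_i$. Hence the terms of (7) are mutually orthogonal in $L^2$, and $\mathbb E\|\epsilon_i[t]\|^2=\mathbb E\|\ell_i[t]\|^2/s_i$.

Let $\mathcal E_T=\sum_{t\le T}\sum_j\theta^t\,\mathbb E\|\ell_j[t]\|^2/c_j$, which is finite. From (5), (7) and (8),
$$\mathcal E_T\le(\theta-1)\|z\|^2+\kappa\,\mathcal E_T,\qquad\kappa=\max_i\frac{\alpha_i}{s_i}.$$
By (3), the hypothesis $c_i<\bar c_i(\theta)$ means $G_i+H_i/c_i>1/s_i$. So $\kappa<1$, and $\mathcal E_T\le K\|z\|^2$ for all $T$.

Thus $\ell_i[t]$ and $\epsilon_i[t]$ have second moments at most $K\theta^{-t}\|z\|^2$. By line 1, so does $b_i[t]$. The first claim now follows from (6). The second follows from line 2 and Minkowski's inequality. ∎

## Appendix B. Hierarchical Networks

### B.1 Auxiliary Lemmas

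**Lemma 1.** *Let $\mathcal L_i\subseteq\mathbb C^m$ be subspaces and let $0<c_i<\infty$. Suppose that every $k\times m$ matrix $V$ of rank $k\ge1$ satisfies $\sum_ic_i\dim(V\mathcal L_i)\ge k$, strictly if $k<m$. Then there is $P\succ0$ such that the orthogonal projections $\Pi_i$ onto $P^{1/2}\mathcal L_i$ satisfy $\sum_ic_i\Pi_i\succeq I$.*

*Proof.* Discard zero subspaces, and let the columns of $X_i$ be a basis of $\mathcal L_i$. On the set $\{P\succeq I\}$, consider
$$F(P)=\sum_ic_i\log\det(X_i^*PX_i)-\log\det P.$$
Write $P=Z^*\operatorname{diag}(\mu)Z$ with $Z$ unitary and $\mu_1\ge\dots\ge\mu_m\ge\mu_{m+1}:=1$. By the Cauchy–Binet formula,
$$\det(X_i^*PX_i)=\sum_{|J|=\dim\mathcal L_i}|\det(ZX_i)_J|^2\prod_{j\in J}\mu_j,$$
where $J$ selects rows.

Fix a unitary $Z_0$. Let $J_i$ index the rows of $Z_0X_i$ that are not spanned by earlier rows. Then $|J_i\cap\{1,\dots,k\}|=\dim(V_k\mathcal L_i)$, where $V_k$ consists of the first $k$ rows of $Z_0$. The minors $\det(ZX_i)_{J_i}$ stay away from zero for $Z$ near $Z_0$. Keeping only these terms and summing by parts gives, for such $Z$,
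$$F(P)\ge\sum_{k=1}^m\Big(\sum_ic_i\dim(V_k\mathcal L_i)-k\Big)\log\frac{\mu_k}{\mu_{k+1}}-K\ge\eta\log\frac{\mu_1}{\mu_m}-K$$
with $\eta>0$. The unitary group is compact, so $\eta$ and $K$ can be chosen uniformly.

The case $k=m$ of the hypothesis gives $F(P/\mu_m)\le F(P)$. We may therefore minimize over $\mu_m=1$, where the bound above shows that a minimizer $P$ exists. The derivative of $F$ at $P$ is nonnegative in every direction $vv^*$. Hence
$$\sum_ic_iX_i(X_i^*PX_i)^{-1}X_i^*\succeq P^{-1}.$$
Multiplying by $P^{1/2}$ on both sides finishes the proof. ∎

The next lemma handles Jordan blocks.

**Lemma 2.** *Suppose that (4) holds at $\lambda$. Then the subspaces $\mathcal L_i=U_\lambda\mathcal R_i$ satisfy the hypotheses of Theorem 1 for some $\theta\in(|\lambda|^2,\vartheta]$, some weights $c_i$ and some inner product on $\mathcal X_\lambda$.*

*Proof.* Only finitely many tuples of ranks occur in (4). So the inequalities stay strict when the shares are replaced by suitable finite positive $c_i<\bar c_i(|\lambda|^2)$. By continuity of (2), we have $c_i<\bar c_i(\theta)$ for all $i$ and some $\theta\in(|\lambda|^2,\vartheta]$.

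Identify the dual of $\mathcal X_\lambda$ with the row vectors $v=vU_\lambda$. For a subspace $\mathcal W$ of this dual, let
$$f(\mathcal W)=\sum_ic_i\big(\dim\mathcal W-\dim(\mathcal W\cap\mathcal L_i^\perp)\big)-\dim\mathcal W,$$
where $\mathcal L_i^\perp$ is the annihilator. By Lemma 1, it suffices to show that $f(\mathcal W)>0$ whenever $\mathcal W\ne0$.

Let $\mathsf N$ be the nilpotent map $v\mapsto v(A-\lambda I)$. A vector $v\in\ker\mathsf N$ annihilates $\mathcal L_i$ exactly when $vB_i=0$. So, by the choice of $c_i$, the function $f$ is positive on nonzero subspaces of $\ker\mathsf N$.

For general $\mathcal W$, put $\mathcal W_0=\mathcal W\cap\ker\mathsf N$. Then $\dim\mathcal W=\dim\mathcal W_0+\dim\mathsf N\mathcal W$. Since $\mathcal L_i^\perp$ is $\mathsf N$-invariant,
$$\dim(\mathcal W\cap\mathcal L_i^\perp)\le\dim(\mathcal W_0\cap\mathcal L_i^\perp)+\dim(\mathsf N\mathcal W\cap\mathcal L_i^\perp).$$
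Thus $f(\mathcal W)\ge f(\mathcal W_0)+f(\mathsf N\mathcal W)$. Iterating gives
$$f(\mathcal W)\ge\sum_{k\ge0}f(\mathsf N^k\mathcal W\cap\ker\mathsf N).$$
Every term is nonnegative. The last nonzero space $\mathsf N^k\mathcal W$ lies in $\ker\mathsf N$ and contributes a positive term. ∎

### B.2 Proof of Theorem 2: Sufficiency

Run Algorithm 2 with the parameters of Lemma 2. Let $U=\sum_{|\lambda|\ge1}U_\lambda$, which is real. Consider one frame, with initial state $x_0$ and final state $x_N$. The noises and link states of the frame are independent of $x_0$.

**Estimation.** We have $x_0-\hat x=x'+n_0$, where $x'$ is unobservable and $n_0$ is a fixed linear function of the frame's noises. Detectability gives $Ux'=0$.

**Learning the bits.** Acknowledgments arrive in time unless $\delta_i<\tau_i$. For each such $i$, Assumption 3 provides an input $g_i$, supported on the designated agent, for which $v_i=CA^{r_i-1}B_ig_i$ has norm $3^i$. Distinct subsets of these vectors have sums at distance at least $3$.

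During delivery, the agent applies $L\gamma_i[t]g_i$, with $L$ chosen below. Counting time from the start of the frame,
$$y[t]-CA^t\hat x=L\sum_i\gamma_i[t-r_i]\,v_i+(\text{terms in earlier bits})+n[t].$$
Here $i$ ranges over the signalling links, and bits before the delivery phase are read as zero. The term $n[t]$ is linear in the frame's noises and does not depend on $L$.

The server subtracts the earlier terms and picks the nearest scaled subset sum. By induction, it learns all bits correctly on the event $\mathcal G$ that $\|n[t]\|\le L$ throughout delivery. This event is independent of $x_0$. For fixed $T$, its probability tends to one as $L\to\infty$.

**Stale running sums.** Number the delivery rounds $1,\dots,T$. At their end, agent $a\in\mathcal V_i$ holds $\rho_{i,\lambda}[t_a]$ for some $t_a\in\{0,\dots,T\}$. By Assumption 1, $t_a$ is independent of $\hat x$ and of the bits, and $\mathbb P(t_a=t)\le K\vartheta^{-(T-t)}$. For the run with correct bits, Theorem 1 and $\theta\le\vartheta$ give
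$$\mathbb E\|\rho_{i,\lambda}[T]-\rho_{i,\lambda}[t_a]\|^2\le KT\theta^{-T}\,\mathbb E\|U_\lambda\hat x\|^2.\tag{9}$$

**Acting.** Fix real matrices $D_a$, with range in the reachable subspace of agent $a$, such that $\sum_{a\in\mathcal V_i}D_a$ is the identity on $\mathcal R_i$. In the last $d$ rounds, agent $a$ applies the minimum-norm inputs that add $-D_aA^N\operatorname{Re}\sum_\lambda\rho_{i,\lambda}[t_a]$ to $x_N$. Then $Ux_N=e+e'$, where
$$e=\operatorname{Re}\sum_{|\lambda|\ge1}\Big[A^N\Big(U_\lambda\hat x-\sum_i\rho_{i,\lambda}[T]\Big)+\sum_i\sum_{a\in\mathcal V_i}UD_aA^N\big(\rho_{i,\lambda}[T]-\rho_{i,\lambda}[t_a]\big)\Big].$$
The term $e'$ collects the noises and pulses. Its second moment is bounded in terms of $T$ and $L$ alone.

**Contraction.** On $\mathcal X_\lambda$ we have $\|A^N\|^2\le KN^{2d}|\lambda|^{2N}$, and the corresponding $\theta$ exceeds $|\lambda|^2$. By Theorem 1 and (9), the run with correct bits has $\mathbb E\|e\|^2\le\eta_T\,\mathbb E\|U\hat x\|^2$, where $\eta_T\to0$ and $\eta_T$ does not depend on $L$.

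The actual run agrees with that run on $\mathcal G$. In every case, $e$ is obtained from $U\hat x$ by one of finitely many linear maps that do not depend on $L$. So $\|e\|\le K_T\|U\hat x\|$. Since $U\hat x=Ux_0-Un_0$, we obtain
$$\mathbb E\|Ux_N\|^2\le4\big(\eta_T+K_T^2\,\mathbb P(\mathcal G^c)\big)\,\mathbb E\|Ux_0\|^2+K_{T,L}.$$

Choose $T$, and then $L$, so that the coefficient is less than one. Then $Ux$ has bounded second moment at frame boundaries. The same follows for the inputs and for $Ux$ within frames. The remaining component $(I-U)x$ is a stable system driven by these inputs and by $w$, so it is bounded in mean square as well. ∎

### B.3 Proof of Theorem 2: Necessity

Let $W$ violate (4) and have the fewest rows, say $m$. Put $\theta=|\lambda|^2$. We show that $\mathbb E\|Wx[T]\|^2\ge T/K$ for every strategy and every $T$.

If all $WB_i$ vanish, this follows by adding the variances of the noise terms. Otherwise, $c_i:=\bar c_i(\theta)$ is finite whenever $WB_i\neq0$. In particular $\theta>1$, because $\bar c_i(1)=\infty$.

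**Step 1: Normalization.** Let $\beta=m/\sum_ic_i\operatorname{rank}(WB_i)\ge1$. By minimality of $m$, Lemma 1 applies to the nonzero spaces $\operatorname{range}(WB_i)$ with weights $\beta c_i$. Replace $W$ by $P^{1/2}W$, and let $\Pi_i$ project onto $\operatorname{range}(WB_i)$. The matrix $\sum_i\beta c_i\Pi_i$ dominates $I$ and has trace $m$, so it equals $I$. Hence
$$\sum_ic_i\Pi_i\preceq I,\tag{10}$$
where terms with $\Pi_i=0$ are read as zero.

**Step 2: Every strategy has running sums.** Include the internal link states in the public seed. Let $\omega$ consist of the seed, $x[0]$ and all noises.

The server's data in round $t$ are determined by $\omega$ and the bits $\gamma_j[t']$ with $t'+r_j\le t$. This follows by induction on $t$. The output $y[t]$ involves $u_j[t']$ only for $t'\le t-\delta_j$. In turn, $u_j[t']$ is determined by the seed and by the bits and packets of link $j$ up to round $t'$.

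Define $\varrho_i[t]$ as the value that the aged sum
$$\sum_{t'<T}\lambda^{T-1-t'}WB_iu_i[t']$$
would take if link $i$ dropped every packet after round $t$. It depends only on the seed and on what link $i$ delivered up to round $t$. We have
$$Wx[T]=\lambda^TWx[0]+\sum_{t<T}\lambda^{T-1-t}Ww[t]+\sum_i\varrho_i[T-1].\tag{11}$$
A lost packet leaves $\varrho_i$ unchanged. So for $f=(i,t)$,
$$\varrho_i[t]-\varrho_i[t-1]=\gamma_fa_f,\tag{12}$$
where $a_f\in\operatorname{range}\Pi_i$ is determined by $\omega$ and the bits $\gamma_e$ with $e\prec f$.

**Step 3: A weight that cancels all later deliveries.** For $e=(i,t)$, write $\Pi_e=\Pi_i$, $s_e=s_i$ and $\psi_e=(q_i-\gamma_e)/p_i$. Then
$$\mathbb E\psi_e=0,\qquad\mathbb E\psi_e^2=s_e,\qquad(1+\psi_e)\gamma_e=0.$$
For a chain $F=\{e_1\prec\dots\prec e_l\}$, put $\psi_F=\psi_{e_1}\cdots\psi_{e_l}$ and $\Pi_F=\Pi_{e_1}\cdots\Pi_{e_l}$. For $0\le k<T$, define
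$$\Phi_k=\sum_F\psi_F\Pi_F,$$
summed over the chains of packets sent in rounds $k+1,\dots,T-1$. The empty chain contributes $I$.

Let $\mathbb E_k$ denote averaging over the bits of these rounds with everything else fixed. This is a finite sum, and $\mathbb E_k\Phi_k=I$. We claim that
$$\mathbb E_k[\Phi_k\gamma_fa_f]=0\tag{13}$$
for every packet $f$ of these rounds.

If $F$ contains some $e\not\preceq f$, then $\psi_e$ is independent of the other factors, and the term averages to zero. The remaining chains form pairs $F$ and $F\cup\{f\}$, with every element of $F$ preceding $f$. Since $\Pi_fa_f=a_f$, each pair contributes $\psi_F\Pi_F(1+\psi_f)\gamma_fa_f=0$. This proves (13).

By (11)–(13),
$$\mathbb E_k[\Phi_kWx[T]]=\lambda^{T-1-k}Ww[k]+Y_k.\tag{14}$$
Here $Y_k$ consists of the initial-state term, the other noise terms and $\sum_i\varrho_i[k]$. It is independent of $w[k]$.

**Step 4: The size of the weight.** The variables $\psi_F$ are mutually orthogonal. Therefore $\mathbb E[\Phi_k\Phi_k^*]=I+\sum_eQ_e$, where $Q_e$ is the sum of $\mathbb E[\psi_F^2]\,\Pi_F\Pi_F^*$ over the chains that start at $e$. These matrices satisfy
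$$Q_e=s_e\Pi_e\Big(I+\sum_{f\succ e}Q_f\Big)\Pi_e.$$
Choose $K_0$ with $K_0\min\{c_i,1\}\ge\theta-1$ for all $i$. We show by induction on $h=T-1-t$ that
$$Q_{(i,t)}\preceq K_0\,c_i\,\theta^h\,\Pi_i.\tag{15}$$

We may assume $\Pi_i\ne0$. Put $\chi_l=c_i$ for $l<r_i$, and $\chi_l=1$ for $l\ge r_i$. In round $t+l$, the only successor of $(i,t)$ is $(i,t+l)$ if $l<r_i$. Otherwise every packet of that round is a successor. By the induction hypothesis and (10),
$$I+\sum_{f\succ(i,t)}Q_f\preceq\Big(1+K_0\sum_{l=1}^h\chi_l\theta^{h-l}\Big)I\preceq K_0\theta^h\sum_{l\ge1}\chi_l\theta^{-l}\,I.$$
The second step holds because the terms with $l>h$ add up to at least $1$, by the choice of $K_0$. By (3), the last series equals $c_iG_i+H_i=c_i/s_i$. This proves (15).

Summing (15) and using (10) once more gives
$$\mathbb E[\Phi_k\Phi_k^*]\preceq K\theta^{T-1-k}I.\tag{16}$$

**Step 5: Adding the contributions of the noises.** We may assume that $\mathbb E\|Wx[T]\|^2<\infty$. Then $Y_k$ is square integrable by (14). Let $\sigma^2=\mathbb E\|Ww[0]\|^2>0$ and $\Psi_k=\Phi_k^*Ww[k]$.

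The noises $w[k]$ have mean zero and are independent of each other and of the bits. So $\Psi_0,\dots,\Psi_{T-1}$ are mutually orthogonal. By (14) and (16),
$$\mathbb E[\Psi_k^*Wx[T]]=\lambda^{T-1-k}\sigma^2,\qquad\mathbb E\|\Psi_k\|^2\le K\theta^{T-1-k}\sigma^2.$$
Bessel's inequality now gives
$$\mathbb E\|Wx[T]\|^2\ge\sum_{k=0}^{T-1}\frac{\theta^{T-1-k}\sigma^4}{K\theta^{T-1-k}\sigma^2}=\frac{\sigma^2T}{K}.\qquad∎$$

## Appendix C. General Networks: Proof of Theorem 3

**Part 1.** Fix an eigenvalue $|\lambda|\ge1$. By the Hautus test, the reachable subspaces of the agents with $\theta_a>|\lambda|^2$, intersected with $\mathcal X_\lambda$, span $\mathcal X_\lambda$. Fix a linear splitting of $\mathcal X_\lambda$ among them.

Use the frames of Algorithm 2, but spend the delivery phase flooding $\hat x$. Each agent that receives $\hat x$ cancels $A^N$ times its part of $U_\lambda\hat x$. As before, it sums over $\lambda$ and takes the real part.

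There are at most $(T+1)^n$ ways to specify when, if ever, each agent becomes informed. Suppose that $a$ stays uninformed. Then in at least $T-n$ rounds, every link entering the current set of uninformed agents fails. That set contains $a$, so
$$\mathbb P(a\text{ stays uninformed})\le(T+1)^n\theta_a^{-(T-n)}.$$
This decays faster than $\|A^N\|^2$ grows on $\mathcal X_\lambda$. The contraction argument of Appendix B.2 now applies, with no bits to decode.

**Part 2.** We reduce to a hierarchical network. If $\mathcal K(v)$ is empty, then $vx$ is uncontrolled and its variance diverges. Otherwise, for each $a\in\mathcal K(v)$ choose a set $\mathcal T_a\ni a$ that attains $\theta_a$.

The function $\log\theta(\cdot)$ is the cut function of an undirected weighted graph. It therefore satisfies
$$\theta(X\setminus Y)\,\theta(Y\setminus X)\le\theta(X)\,\theta(Y).$$
So if two of the chosen sets meet, their intersection can be removed from one of them without increasing its value. This preserves the union and reduces the total size. After finitely many steps, and after dropping empty sets, we have disjoint sets $\mathcal V_1,\dots,\mathcal V_M$ that cover $\mathcal K(v)$ and satisfy
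$$\sum_i\big(\theta(\mathcal V_i)-1\big)\le\sum_{a\in\mathcal K(v)}(\theta_a-1).\tag{17}$$

Let $\gamma_i[t]=1$ if some link entering $\mathcal V_i$ works in round $t$. The sets are disjoint, so these bits are independent, with $p_i=1/\theta(\mathcal V_i)$. Put the states of all other links in the public seed. Also put in the seed an independent sample, for each $i$ and $t$, of which entering links work given that at least one does.

A server with $\tau_i=1$ then knows all past link states and can simulate every node. In each round, it sends to $\mathcal V_i$ all messages bound for that set. The sub-network uses the seed to discard those that would have been lost.

Agents outside the sets have $vB^a=0$. We remove their inputs from the plant and let the server add the effect of those inputs to $y$. This leaves the law of $vx[t]$ unchanged.

We now have a strategy for a hierarchical network in which every $r_i$ equals $1$. Its shares are
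$$\bar c_i(|\lambda|^2)=\frac{\theta(\mathcal V_i)-1}{|\lambda|^2-1}.$$
Appendix B.3 uses neither the flooding bound in Assumption 1 nor Assumption 3. Applied with $W=v$, it shows that $\mathbb E|vx[t]|^2$ is unbounded unless
$$|\lambda|^2-1<\sum_i\big(\theta(\mathcal V_i)-1\big).$$
Together with (17), this proves the claim. ∎
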